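# A Sharp Threshold for the Entropy Penalty in Double Robust Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy balancing is doubly robust when the balanced features are fixed in advance. Zeng et al. (2020) learn the features by adding $\kappa$ times the relative entropy of the balancing weights to the residual sum of squares. We ask how large $\kappa$ can be before the estimator loses consistency. The loss has order $N$ and the entropy has order one, so any $\kappa=o(N)$ might seem safe. We show that the threshold is $k_c\log^2N$, with an explicit constant, for scalar ReLU representations that contain the true outcome function and have a spare neuron per layer. Above the threshold, the optimal representation turns one unit into an outlier and balances the groups through it. The regression estimate stays consistent, but the doubly robust estimate does not. In a Gaussian example with both models correct, its bias jumps from zero to exactly half of the confounding bias and then grows to all of it. We also find the order of the threshold for dispersion measures between entropy and variance, and show that maximizing the entropy term over a second feature gives double robustness.

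## 1 INTRODUCTION

Observational comparisons of two treatments require an adjustment for confounding. Entropy balancing makes this adjustment with the most nearly uniform weights that equalize the means of chosen features (Hainmueller, 2012). The estimator is consistent if either the outcome function or the log-odds of treatment is linear in those features (Zhao and Percival, 2017).

Suitable features are seldom known, so it is natural to learn them. Double robust representation learning (DRRL; Zeng et al., 2020) trains a network to predict the outcome and penalizes the distance of its balancing weights from uniform. Its authors state that the penalty leaves double robustness intact. Their proof, however, treats the representation as fixed.

This paper asks what the penalty does to a representation that is actually optimized. A small penalty cannot change the fit at many units. But entropy weights are exponential in the features, so changing one unit by about $\log N$ lets it offset the imbalance of the whole sample. That change costs only about $\log^2N$ in squared error.

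Our contributions are as follows. (i) We solve the DRRL problem asymptotically on the scale $\kappa\asymp\log^2N$, obtaining the critical constant, the form of the optimal representation and the limiting bias. (ii) We find the critical scale for other dispersion measures. It is $N^{2-2/q}$ for the $q$-th moment of the weights, $1<q\le2$. (iii) We show that using the entropy term with the opposite sign yields a doubly robust representation, without sample splitting or norm constraints.

## 2 BACKGROUND

### 2.1 Setup and Assumptions

We observe the first $N$ terms of an i.i.d. sequence $(X_i,T_i,Y_i)$, with $X_i\in\mathbb R^p$ and $T_i\in\{0,1\}$. Let $S_i=2T_i-1$, let $N_t$ be the size of arm $t$, and let $P_t$ and $E_t$ denote the law and expectation given $T=t$. The propensity score is $\pi(x)$. We take the treatment effect to be constant, so that every target population has the same estimand $\tau$.

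**Assumption 1 (Ignorability and overlap).** Treatment is ignorable given $X$, $0<\pi(X)<1$, and
$$Y=\mu(X)+\tau T+\varepsilon .$$
Given $(X,T)$, the error $\varepsilon$ is centered and sub-Gaussian with a fixed parameter. Also $Ee^{s|\mu(X)|}<\infty$ for all $s$, and $\Delta=E_1\mu-E_0\mu>0$.

The number $\Delta$ is the confounding bias: the raw difference in means tends to $\tau+\Delta$. The case $\Delta<0$ follows by negating $Y$.

**Assumption 2 (Fixed architecture).** Representations belong to a fixed class $\mathcal F$ of real functions that is closed under $f\mapsto a+bf$. The class $\mathcal G=\mathcal F+\mathcal F$ has finite pseudo-dimension and is pointwise measurable.

**Assumption 3 (Correct model with spare capacity).** We have $\mu\in\mathcal F$. Almost surely, each sample contains a unit $j$ such that, for every $c\in\mathbb R$, some $f\in\mathcal F$ has $f(X_i)=\mu(X_i)+c\,\mathbf 1\{i=j\}$ for all $i\le N$.

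ReLU networks of fixed size satisfy Assumption 2 (Bartlett et al., 2019). They satisfy Assumption 3 if some covariate is continuously distributed and $\mu$ can be represented with one neuron per hidden layer left unused. Indeed, one ReLU isolates the unit with the largest value of that covariate, and the later layers pass the result on.

### 2.2 Related Work

**Entropy balancing** Write $\Phi_i=\Phi(X_i)$. The program in equation (4) of Zeng et al. (2020) is, up to an additive constant and with zero weights allowed,
$$H(\Phi)=\min_{w\ge0}\Big\{\sum_iw_i\log(N_{T_i}w_i):\ \sum_{T_i=0}w_i=\sum_{T_i=1}w_i=1,\ \sum_iS_iw_i\Phi_i=0\Big\}.\tag{1}$$
We set $H=\infty$ if it is infeasible. Both arms are reweighted toward each other. (The dual displayed in that paper matches each arm to the pooled mean, which is a different program. We study (1), which defines their objective.)

Wang (2026) analyzes (1) for fixed features. Zhao (2019) relates balancing programs to propensity score losses. Zubizarreta (2015) and Wang and Zubizarreta (2020) study other dispersion measures. These analyses do not cover features trained to reduce the dispersion.

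**Representation learning with a balance penalty** Building on Shalit et al. (2017), DRRL minimizes
$$J=\sum_i\{Y_i-f_{T_i}(X_i)\}^2+\kappa H(\Phi),\qquad f_t=a_t+\gamma_t\Phi ,\tag{2}$$
and reports
$$\hat\tau=\hat\tau^{\rm reg}+\sum_iS_iw_i\{Y_i-f_{T_i}(X_i)\},\qquad \hat\tau^{\rm reg}=\frac1N\sum_i\{f_1(X_i)-f_0(X_i)\},\tag{3}$$
where $w$ solves (1). We call the heads *tied* if $\gamma_0=\gamma_1$ is imposed. In that case $\hat\tau=\sum_iS_iw_iY_i$.

The closest earlier work shows that balance penalties can discard confounders and thereby cause bias (Johansson et al., 2019; Melnychuk et al., 2024, 2025). Clivio et al. (2026) study representations that improve overlap without such a loss. The bias found here has a different source. Our representations recover $\mu$ with mean squared error $O(\log^2N/N)$ on the sample, and $\hat\tau^{\rm reg}$ is consistent. Kang and Schafer (2007) observed that weighting can worsen a regression estimate under misspecification. Here it causes inconsistency even when both models are correct.

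**Constraints met by one observation** A moment constraint can be lost in the limit of an entropy minimization (Csiszár, 1984). Large deviations of heavy-tailed sums concentrate on one term (Armendáriz and Loulakis, 2011). Adjusted empirical likelihood deliberately adds a distant artificial observation (Chen et al., 2008), which caps the test statistic (Emerson and Owen, 2009). We show that (2) creates such an observation by itself, and determine when it does so.

## 3 WHAT THE ENTROPY PENALTY LEARNS

### 3.1 Mechanism: One Outlier Caps the Tilt

We begin with an informal account. The dual function of (1) is
$$G_\Phi(\lambda)=-\sum_{t=0,1}\log\Big(\frac1{N_t}\sum_{T_i=t}e^{-\lambda S_i\Phi_i}\Big).$$
It is concave, and $H(\Phi)\ge G_\Phi(\lambda)$ for all $\lambda$. If its maximum is attained at $\hat\lambda$, then $H(\Phi)=G_\Phi(\hat\lambda)$ and $w_i\propto e^{-\hat\lambda S_i\Phi_i}$ within each arm. For $\Phi=\mu$, its population version is
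$$G(\lambda)=-\log E_1e^{-\lambda\mu}-\log E_0e^{\lambda\mu}.$$
The derivative $G'(\lambda)$ is the imbalance in $\mu$ that remains after tilting by $\lambda$, so $G'(0)=\Delta$. Since $\mu$ is nonconstant and the two covariate laws are equivalent, $G$ is strictly concave and tends to $-\infty$ as $\lambda\to\infty$. Let $\lambda^*>0$ be its maximizer.

Now raise $\Phi$ by $L\log N$ at one control, or lower it by that amount at one treated unit. The unit is negligible when $\lambda<1/L$ and dominates its arm when $\lambda>1/L$. The tilt therefore stops at
$$\ell(L)=\begin{cases}\lambda^*,&L\le1/\lambda^*,\\ 1/L,&L>1/\lambda^*,\end{cases}$$
and the outlier absorbs the remaining imbalance in $\Phi$. Its outcome has not moved, so the imbalance in $\mu$ survives as bias.

If $\kappa=k\log^2N$, the cost of this representation, in units of $\log^2N$, is
$$\Psi_k(L)=L^2+k\,G(\ell(L)).$$
Among $L\ge0$, only $L=0$ and the values $L=1/\ell$ with $\ell<\lambda^*$ can minimize it. For the latter,
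$$\Psi_k(1/\ell)-\Psi_k(0)=\ell^{-2}\big[1-k\ell^2\{G(\lambda^*)-G(\ell)\}\big].\tag{4}$$
An outlier is thus strictly profitable exactly when $k$ exceeds
$$k_c=\Big[\max_{0\le\ell\le\lambda^*}\ell^2\{G(\lambda^*)-G(\ell)\}\Big]^{-1}.$$

### 3.2 Theoretical Properties

A *solution* is any measurable choice of $\Phi\in\mathcal F$ and heads whose objective is within $1$ of the infimum. Its fitting errors are $z_i=f_{T_i}(X_i)-\mu(X_i)-\tau T_i$. The first theorem shows that every solution behaves as described above. Proofs are in the Supplementary Materials.

**Theorem 1 (Sharp threshold).** *Let Assumptions 1–3 hold and let $\kappa/\log^2N\to k\in[0,\infty)$. For any solutions of (2), with tied or untied heads, $\hat\tau^{\rm reg}\to\tau$ almost surely. Moreover:*

*(a) If $k<k_c$, then $\hat\tau\to\tau$ almost surely. If also the heads are tied and $\operatorname{logit}\pi$ is affine in $\mu$, then $\sqrt N(\hat\tau-\tau)$ has a centered normal limit that does not depend on $k$.*

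*(b) Let $k>k_c$, and suppose $\ell^{-2}+kG(\ell)$ has a unique minimizer $\ell_k$ on $(0,\lambda^*]$. Then almost surely*
$$\hat\tau\to\tau+G'(\ell_k),\qquad G'(\ell_k)>0,$$
*and there is a unit $j=j_N$ with*
$$\frac{|z_j|}{\log N}\to\frac1{\ell_k},\qquad \sum_{i\ne j}z_i^2=o(\log^2N),\qquad w_j\log N\to\ell_kG'(\ell_k).$$

*(c) The minimizer in (b) is unique for all but countably many $k>k_c$. For the remaining $k$, every limit point of $\hat\tau$ is $\tau+G'(\ell)$ for some minimizer $\ell$. The limiting bias is nondecreasing in $k$, stays bounded away from zero as $k\downarrow k_c$, and tends to $\Delta$ as $k\to\infty$.*

Under the extra conditions in (a), the penalty has no effect on the limit law below the threshold, and it destroys consistency above it. The constant $k_c$ depends on neither the noise nor the architecture. Rescaling $\Phi$ to a bounded range offers no protection, because $H$ is scale invariant and the heads absorb the scale.

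The second theorem identifies the property of entropy responsible for the low threshold. Let $\rho:[0,\infty)\to[0,\infty)$ be continuous and strictly convex, with $\rho(1)=0$. Suppose its growth lies between that of entropy and that of a quadratic: for some $c,C>0$,
$$\rho(x)\ge c\,x\log x,\qquad \rho(y)/y^2\le C\rho(x)/x^2\qquad(2\le x\le y).\tag{5}$$
Replace the objective of (1) by $\sum_i\rho(N_{T_i}w_i)/N_{T_i}$. Use its minimum $D(\Phi)$ as the penalty in (2), and its minimizer as the weights in (3).

**Theorem 2 (General dispersion).** *Let Assumptions 1–3 hold, with tied heads. Define $b_N>1$ by $\rho(b_N)=N$, and put $\kappa_N^*=(N/b_N)^2$. Almost surely, for any solutions:*

*(a) If $\kappa/\kappa_N^*\to0$, then $\hat\tau\to\tau$.*

*(b) If $\kappa/\kappa^*_N\to\infty$, then $\hat\tau\to\tau+\Delta$. If in addition $\kappa=O(N)$, then $\hat\tau^{\rm reg}\to\tau$.*

| Dispersion | $\rho(x)$ | Order of $\kappa_N^*$ |
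|---|---|---|
| Entropy | $x\log x-x+1$ | $\log^2N$ |
| Power, $1<q<2$ | $x^q-1-q(x-1)$ | $N^{2-2/q}$ |
| Variance | $(x-1)^2$ | $N$ |

If the squared error is averaged rather than summed, a fixed penalty coefficient corresponds to $\kappa\propto N$. With entropy, every positive coefficient then falls under (b). The regression removes the confounding bias, and the correction term in (3) adds all of it back.

### 3.3 Larger Models

Enlarging the model can remove the cost of a spurious balance altogether. Take a two-dimensional representation $(f_0,f_1)$ with untied heads. Changing $f_0$ at one treated unit and $f_1$ at one control leaves the loss unchanged and can equalize both arm means, which gives $H=0$. In over-parametrized models, local minima are affected as well.

**Proposition 1.** *Let $\Phi_\theta$ take values in $\mathbb R^m$, let the heads be affine, and let $\kappa>0$. Consider a local minimum of (2) with finite value. Suppose $\theta\mapsto(\Phi_\theta(X_i))_{i\le N}$ maps every neighborhood of that point onto a neighborhood of its image. Then the weights are uniform and $\hat\tau$ equals the raw difference in means.*

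The condition holds when the map is continuously differentiable with Jacobian of rank $Nm$. An example is a linear representation with $p\ge N$ and linearly independent $X_i$.

### 3.4 Reversing the Sign

One outlier can make $H$ much smaller. In contrast, the proof of the next theorem shows that no member of the class can push $H$ appreciably above its value at the true log-odds. This suggests maximizing $H$:

1. Choose $\hat f\in\mathcal F$ and $\hat a\in\mathbb R$ to minimize $\sum_i\{Y_i-f(X_i)-aT_i\}^2$ to within $1$.
2. Choose $\hat g\in\mathcal F$ to maximize $H(g)$ to within $N^{-1/2}$.
3. Solve (1) for $\Phi=(\hat f,\hat g)$ and report $\tilde\tau=\sum_iS_iw_iY_i$.

**Theorem 3 (Double robustness).** *Under Assumptions 1 and 2, the program in step 3 is feasible with probability tending to one. If either $\mu\in\mathcal F$ or $\operatorname{logit}\pi\in\mathcal F$, then $\tilde\tau\to\tau$ in probability.*

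Step 2 amounts to minimizing the exponential loss for treatment. Rewarding a representation for predicting treatment or weights is an established idea (Shi et al., 2019; Chernozhukov et al., 2022; Clivio et al., 2024), and Telgarsky et al. (2015) give norm-free results for this loss over linear classes. Theorem 3 shows that the idea works with exact balance, on the same sample and with the same unconstrained networks for which (2) fails.

## 4 A WORKED EXAMPLE

Let $X\mid T=t\sim\mathcal N(t\Delta,1)$ and $\mu(x)=x$. Let $\mathcal F$ consist of the networks with one hidden layer of three ReLUs. Both the outcome function and the log-odds are linear in the single feature $x$. Here
$$G(\lambda)=\Delta\lambda-\lambda^2,\qquad\lambda^*=\Delta/2,\qquad k_c=256/\Delta^4 .$$
Write the limiting bias as $s\Delta$. For $k>k_c$, the first-order condition $G'(\ell)=2/(k\ell^3)$ and the monotonicity in Theorem 1 give
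$$s(1-s)^3=\frac{k_c}{16k},\qquad \tfrac12<s<1 .$$

| $k/k_c$ | below 1 | just above 1 | 1.63 | 3.31 | 9.77 | 69.4 |
|---|---|---|---|---|---|---|
| Fraction $s$ of the confounding bias | 0 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |

Just above the threshold, the outlier is displaced by about $4\log N/\Delta$ and has weight about $\Delta^2/(8\log N)$. Its weight tends to zero, yet it cancels half of the adjustment.

## 5 CONCLUSIONS

Nearly uniform entropy weights are not evidence of comparable groups when the features were trained to produce them. The DRRL estimator loses consistency discontinuously at $\kappa=k_c\log^2N$. Using the variance of the weights moves the threshold to order $N$, and maximizing the entropy term over a second feature gives double robustness.

Theorems 1 and 2 concern near-global minimizers of the stated objective under a constant effect. They do not describe training with early stopping or weight decay. Those settings, heterogeneous effects, and the behavior at $k=k_c$ remain open.

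## References

Armendáriz, I. and Loulakis, M. (2011). Conditional distribution of heavy tailed random variables on large deviations of their sum. *Stochastic Process. Appl.* 121.

Bartlett, P., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

Chen, J., Variyath, A. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. *J. Comput. Graph. Statist.* 17.

Chernozhukov, V., Newey, W., Quintas-Martínez, V. and Syrgkanis, V. (2022). RieszNet and ForestRiesz. *ICML*.

Clivio, O., Feller, A. and Holmes, C. (2024). Towards representation learning for weighting problems in design-based causal inference. arXiv:2409.16407.

Clivio, O., D'Amour, A., Franks, A., Bruns-Smith, D., Holmes, C. and Feller, A. (2026). Deconfounding scores and representation learning for causal effect estimation with weak overlap. arXiv:2604.00811.

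Collins, M., Schapire, R. and Singer, Y. (2002). Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Emerson, S. and Owen, A. (2009). Calibration of the empirical likelihood method for a vector mean. *Electron. J. Statist.* 3.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.

Johansson, F., Sontag, D. and Ranganath, R. (2019). Support and invertibility in domain-invariant representations. *AISTATS*.

Kang, J. and Schafer, J. (2007). Demystifying double robustness. *Statist. Sci.* 22.

Melnychuk, V., Frauen, D. and Feuerriegel, S. (2024). Bounds on representation-induced confounding bias for treatment effect estimation. *ICLR*.

Melnychuk, V., Frauen, D., Schweisthal, J. and Feuerriegel, S. (2025). Orthogonal representation learning for estimating causal quantities. arXiv:2502.04274.

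Shalit, U., Johansson, F. and Sontag, D. (2017). Estimating individual treatment effect: generalization bounds and algorithms. *ICML*.

Shi, C., Blei, D. and Veitch, V. (2019). Adapting neural networks for the estimation of treatment effects. *NeurIPS*.

Telgarsky, M., Dudík, M. and Schapire, R. (2015). Convex risk minimization and conditional probability estimation. *COLT*.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, J. (2026). Overlap calibration weights for optimal treatment comparison. arXiv:2612.22419.

Wang, Y. and Zubizarreta, J. (2020). Minimal dispersion approximately balancing weights. *Biometrika* 107.

Zeng, S., Assaad, S., Tao, C., Datta, S., Carin, L. and Li, F. (2020). Double robust representation learning for counterfactual prediction. arXiv:2010.07866.

Zhao, Q. (2019). Covariate balancing propensity score by tailored loss functions. *Ann. Statist.* 47.

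Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference* 5.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

# Supplementary Materials

## THEOREM PROOFS

Functions are identified with their vectors of sample values, and $\|\cdot\|$ is the unnormalized Euclidean norm. Unless written with $O_P$, asymptotic statements hold almost surely. Expressions such as $N^{o(1)}$ in error terms are upper bounds.

We use three consequences of Assumption 1.

- By Borel–Cantelli, $\max_i|\mu_i|=o(\log N)$ and $\max_i|\varepsilon_i|=O(\sqrt{\log N})$.
- The arm averages of $e^{-\lambda S\mu}(1,\mu,\mu^2,\varepsilon)$ converge to their expectations uniformly for bounded $\lambda$. Deleting any one unit changes them by at most $N^{-1+o(1)}$.
- There are $B$ and $c_-<c_+$ such that $A_-=\{-B\le\mu\le c_-\}$ and $A_+=\{c_+\le\mu\le B\}$ have positive probability in both arms.

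**Lemma 1.** *Condition on a $\sigma$-field that determines the $X_i$ and an index set $I$. Let the $\xi_i$ be conditionally independent, centered and $\sigma_N$-sub-Gaussian. With probability at least $1-N^{-2}$, every $g\in\mathcal G$ satisfies*
$$\Big|\sum_{i\in I}\xi_ig_i\Big|\le C\sigma_N\sqrt{\log N}\Big(\sum_{i\in I}g_i^2\Big)^{1/2},\qquad\Big|\sum_{i\in I}\xi_i\mathbf 1\{g_i>0\}\Big|\le C\sigma_N\sqrt{N\log N},$$
*where $C$ depends only on the pseudo-dimension $d$ of $\mathcal G$.*

**Proof:** The class $\mathcal G$ is closed under scaling, so for the first bound we may assume $\sum_Ig_i^2=1$. Compare each $g_i$ with the multiples of $1/N$ in $[-1,1]$. Sauer's lemma gives at most $(3N^2+1)^d$ patterns of comparisons. Two vectors with the same pattern differ by at most $1/N$ in each coordinate, so their sums differ by at most $\max_i|\xi_i|$. Apply the sub-Gaussian tail bound to each $\xi_i$ and to one representative of each pattern. The second bound is a union bound over at most $(N+1)^d$ sets. ∎

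By Borel–Cantelli, these bounds hold for all large $N$. If $\mu\in\mathcal F$, then $f_t-\mu-t\tau\in\mathcal G$. Applying Lemma 1 to each arm gives, uniformly over representations and heads,
$$J-\|\varepsilon\|^2=\|z\|^2+O\big(\|z\|\sqrt{\log N}\big)+\kappa H(\Phi).\tag{S1}$$
The same holds with $D$ in place of $H$.

The next lemma shows that a good factual fit forces the two heads to agree.

**Lemma 2.** *Let $\mu\in\mathcal F$, $\delta_N\to0$ and $\|z\|^2=o(N\delta_N^2)$. Then eventually $\gamma_0\neq0$, and $f_1=a+\beta f_0$ with $|a-\tau|+|\beta-1|=O(\delta_N)$.*

**Proof:** The set $B_t=\{x:|f_t(x)-\mu(x)-t\tau|>\delta_N\}$ contains $o(N)$ units of arm $t$. Such sets form a VC class, so the uniform law of large numbers gives $P_t(B_t)\to0$. By overlap, the law of $X$ is absolutely continuous with respect to each $P_t$. Hence $P(X\in B_0\cup B_1)\to0$.

Eventually there are therefore points $x_\pm\in A_\pm$ outside $B_0\cup B_1$. At these points,
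$$f_t(x_+)-f_t(x_-)=\mu(x_+)-\mu(x_-)+O(\delta_N),\qquad \mu(x_+)-\mu(x_-)\ge c_+-c_-.$$
Thus $\gamma_0\ne0$ and $\beta=\gamma_1/\gamma_0=1+O(\delta_N)$. Evaluating at $x_+$ gives $a=\tau+O(\delta_N)$. ∎

Program (1) is invariant under invertible affine changes of $\Phi$. Whenever Lemma 2 applies, we therefore take $\Phi=f_0$. Writing $\bar\Phi$ for the sample mean and $\Phi_w$ for the common weighted mean, we have
$$\hat\tau^{\rm reg}=a+(\beta-1)\bar\Phi,\qquad\hat\tau=\sum_iS_iw_iY_i+(\beta-1)(\bar\Phi-\Phi_w).\tag{S2}$$

Lemma 3 makes the account in Section 3.1 precise.

**Lemma 3.** *Let $\Phi=\mu+z+r$ on the sample, with $\|z\|=O(\log N)$ and $\|r\|_\infty\le N^{-1/3}$. The following hold along any subsequence.*

*(i) If $\|z\|_\infty/\log N\to L$, then $\liminf H(\Phi)\ge G(\ell(L))$.*

*(ii) Suppose $-S_jz_j/\log N\to L\in\mathbb R$ and $\max_{i\ne j}|z_i|=o(\log N)$ for some $j=j_N$. Then*
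$$\hat\lambda\to\ell(L),\qquad H(\Phi)\to G(\ell(L)),\qquad\sum_iS_iw_iY_i\to\tau+G'(\ell(L)).$$
*If $L>1/\lambda^*$, then also $w_j\log N\to G'(\ell(L))/L$.*

**Proof:** Let $\lambda$ be bounded, and let $I$ be a set of units with $|\lambda|\max_I|z_i|\le(1-c)\log N$ for a fixed $c>0$. Then, for some $c'>0$,
$$\frac1N\sum_{i\in I}\big|e^{-\lambda S_i\Phi_i}-e^{-\lambda S_i\mu_i}\big|=O(N^{-c'}).\tag{S3}$$
To see this, note that $e^{|\lambda\mu_i|}\le N^{o(1)}$. A unit with $|z_i|\le1$ contributes at most $N^{o(1)}(|z_i|+|r_i|)$ to the sum, and $\|z\|_1=O(\sqrt N\log N)$. There are $O(\log^2N)$ other units, and each contributes at most $N^{1-c+o(1)}$.

(i) For $0<\lambda<\ell(L)$, apply (S3) to all units. This gives $H(\Phi)\ge G_\Phi(\lambda)\to G(\lambda)$. Let $\lambda\uparrow\ell(L)$.

(ii) Apply (S3) to all units but $j$. It holds uniformly for bounded $\lambda$. Unit $j$ adds a positive term equal to $N^{\lambda L-1+o(1)}$ to the average in its arm. Consequently,
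$$G_\Phi(\lambda)\to G(\lambda)\ \text{ if }\lambda L<1,\qquad G_\Phi(\lambda)\to-\infty\ \text{ if }\lambda L>1,$$
and $G_\Phi\le G+o(1)$ uniformly on bounded sets. The function $G$ is strictly increasing below $\lambda^*$ and strictly decreasing above it. By concavity, $G_\Phi$ eventually attains its maximum, $\hat\lambda\to\ell(L)$, and $H(\Phi)\to G(\ell(L))$.

Since $x\log x\ge-1/e$, we have $w_j\log(N_{T_j}w_j)\le H(\Phi)+2/e$. Hence $w_j=O(1/\log N)$ and $w_jY_j\to0$.

Renormalize the other weights within each arm, which changes them by a factor $1+o(1)$. By (S3), they are then within $O(N^{-c'})$ in $\ell_1$ of the weights proportional to $e^{-\hat\lambda S_i\mu_i}$. As $\max_i|Y_i|=o(\log N)$, we obtain
$$\sum_{i\ne j}S_iw_iY_i\to\tau+G'(\ell(L)),\qquad \sum_{i\ne j}S_iw_i\mu_i\to G'(\ell(L)).$$
Finally, $\max_{i\ne j}w_i\le N^{-1+o(1)}$, so $\sum_{i\ne j}w_i|z_i+r_i|\to0$. Exact balance now gives $-S_jw_j\Phi_j\to G'(\ell(L))$. The last claim follows from $-S_j\Phi_j/\log N\to L$. ∎

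**Proof of Theorem 1:**

**Form of the solutions.** For $L\ge0$, Assumption 3 supplies the competitor $\Phi_i=\mu_i-S_jL(\log N)\mathbf 1\{i=j\}$, with heads $f_t=\Phi+t\tau$. By (S1) and Lemma 3(ii), any solutions satisfy
$$\limsup\frac{J-\|\varepsilon\|^2}{\log^2N}\le\min_{L\ge0}\Psi_k(L).\tag{S4}$$
Since $H\ge0$, (S1) then gives $\|z\|=O(\log N)$.

Apply Lemma 2 with $\delta_N=N^{-1/2}\log^2N$. We have $\Phi=\mu+z$ on the controls and $\Phi=(\mu+z+\tau-a)/\beta$ on the treated. Thus
$$\Phi=\mu+z+r,\qquad\|r\|_\infty=O(N^{-1/2}\log^3N).$$
In particular $\|\Phi\|_\infty=O(\log N)$. By (S2), $\hat\tau^{\rm reg}\to\tau$ and $\hat\tau-\sum_iS_iw_iY_i\to0$.

Now let $j$ maximize $|z_i|$, and take any subsequence on which $-S_jz_j/\log N$ converges. Call the absolute value of the limit $L$. By (S1) and Lemma 3(i),
$$\frac{J-\|\varepsilon\|^2}{\log^2N}\ge\Psi_k(L)+\frac{\sum_{i\ne j}z_i^2}{\log^2N}-o(1).$$
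Comparison with (S4) shows that $L$ minimizes $\Psi_k$ and that $\sum_{i\neq j}z_i^2=o(\log^2N)$. If $k>0$, it also shows that $H(\Phi)\to G(\ell(L))$.

**(a) Below the threshold.** By (4), the only minimizer is $L=0$. Lemma 3(ii) gives $\hat\lambda\to\lambda^*$ and $\hat\tau\to\tau+G'(\lambda^*)=\tau$.

For the normal limit, put
$$g^*=\tfrac12\operatorname{logit}\pi,\qquad u=e^{-Sg^*(X)},\qquad\omega=\sqrt{\pi(1-\pi)} .$$
Direct calculation gives
$$E[u\mathbf 1\{T=t\}\mid X]=\omega(X)\quad(t=0,1),\qquad Eu^2=1.\tag{S5}$$
So weighting by $u$ gives both arms the same covariate law. If $g^*$ is affine in $\mu$, its slope is therefore a zero of $G'$, and $g^*=\nu^*+\lambda^*\mu$ for some $\nu^*$.

Let $y=\Phi-\mu\in\mathcal G$. We have shown that $\|y\|=O(\log^3N)$ and $\|y\|_\infty=o(\log N)$. The weights can be written as $w=2v/\sum_iv_i$, where $v_i=e^{-S_i(\hat\nu+\hat\lambda\Phi_i)}$ and $(\hat\nu,\hat\lambda)$ minimizes the convex function
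$$(\nu,\lambda)\mapsto\frac1N\sum_ie^{-S_i(\nu+\lambda\Phi_i)}.$$
Its Hessian converges locally uniformly to a positive definite limit, by (S3) and the bounds on $y$. Its gradient at $(\nu^*,\lambda^*)$ differs from $-N^{-1}\sum_iS_iu_i(1,\mu_i)$ by at most $N^{-1+o(1)}\|y\|_1$. Given the covariates, the $S_iu_i$ are centered and bounded by $N^{o(1)}$. Lemma 1 therefore bounds the gradient by $N^{-1/2+o(1)}$, and convexity gives
$$|\hat\nu-\nu^*|+|\hat\lambda-\lambda^*|\le N^{-1/2+o(1)}.$$

It follows that $\zeta=\hat\nu+\hat\lambda\Phi-g^*\in\mathcal G$ has $\|\zeta\|\le N^{o(1)}$ and $\|\zeta\|_\infty=o(\log N)$. Expanding $v_i=u_i(1-S_i\zeta_i)+O(N^{o(1)}\zeta_i^2)$ yields
$$\sum_iS_iv_i(\varepsilon_i-y_i)=\sum_iS_iu_i\varepsilon_i-\sum_iS_iu_iy_i-\sum_iu_i\varepsilon_i\zeta_i+O(N^{o(1)}).$$
The second and third sums on the right are at most $N^{o(1)}$ by Lemma 1, applied with $\xi=Su$ and with $\xi=u\varepsilon$.

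With tied heads, balance gives $\hat\tau-\tau=\sum_iS_iw_i(\varepsilon_i-y_i)$. Also $N^{-1}\sum_iv_i\to2E\omega$. Hence $\sqrt N(\hat\tau-\tau)$ converges in law to $\mathcal N\big(0,E[u^2\varepsilon^2]/(E\omega)^2\big)$.

**(b) Above the threshold.** By (4), $L=1/\ell$, where $\ell<\lambda^*$ minimizes $\ell^{-2}+kG(\ell)$. If $-S_jz_j/\log N$ tended to $-L$, Lemma 3(ii) would give $H(\Phi)\to G(\lambda^*)>G(\ell)$, a contradiction. So the limit is $+L$, and Lemma 3(ii) gives the stated limits along the subsequence. If the minimizer is unique, they hold along the whole sequence. Otherwise we obtain the statement about limit points in (c).

**(c) Dependence on $k$.** Let $\ell$ and $\ell'$ minimize $\ell^{-2}+kG(\ell)$ for the values $k<k'$, respectively. Adding the two optimality inequalities gives $(k'-k)\{G(\ell')-G(\ell)\}\le0$, so $\ell'\le\ell$. This proves monotonicity of the bias. It also shows that the intervals spanned by the sets of minimizers have disjoint interiors, so only countably many of them are nontrivial.

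At $k_c$, (4) shows that some $\ell_c<\lambda^*$ is a minimizer. The bias is therefore at least $G'(\ell_c)>0$ for every $k>k_c$. Finally, $G(\ell_k)\le G(\ell)+1/(k\ell^2)$ for each $\ell\in(0,\lambda^*]$. Thus $\ell_k\to0$ and $G'(\ell_k)\to\Delta$ as $k\to\infty$. ∎

The remaining theorems need a bound on the noise under data-dependent weights.

**Lemma 4.** *Fix $K$. Consider nonnegative weights that sum to one in each arm and have $\sum_iw_i\log(N_{T_i}w_i)\le K$. Suppose that, within each arm, every set $\{i:w_i>s\}$ with $s>0$ has the form $\{i:g_i>0\}$ for some $g\in\mathcal G$. Uniformly over such weights, $\|w\|=O(1/\log N)$ and $\sum_iS_iw_i\varepsilon_i\to0$.*

**Proof:** Since $x\log x\ge-1/e$, the weights above $N^{-3/4}$ have total mass $O(1/\log N)$. The squares of the others sum to at most $2N^{-3/4}$. This bounds $\|w\|$.

Next write
$$w_i=\int_0^{N^{-3/4}}\mathbf 1\{w_i>s\}\,ds+(w_i-N^{-3/4})_+ .$$
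By Lemma 1, the integral contributes $O(N^{-3/4}\sqrt{N\log N})$ to the noise sum. The remainder contributes $O(\max_i|\varepsilon_i|/\log N)$. Both tend to zero. ∎

**Proof of Theorem 2:** Condition (5) gives $\sqrt N\lesssim b_N\lesssim N/\log N$, and so $\log^2N\lesssim\kappa_N^*\lesssim N$. Write $x_i=N_{T_i}w_i$.

**(a) Small penalty.** We first show that $D(\Phi)=O(1)$ whenever $\Phi$ is within $o(1)$ of $\mu$ on all but $o(N)$ units. Using $A_\pm$, each arm then has a positive fraction of its $\Phi$-values on each side of $(c_-+c_+)/2$. Mix the uniform distributions on these two groups so that the mean is $(c_-+c_+)/2$. The resulting weights are feasible and of size $O(1/N)$, which proves the claim.

Comparison with the true model in (S1) now gives $\|z\|^2=O(\kappa+\log N)=o(\kappa_N^*)=o(N)$. Lemma 2, with $\delta_N\to0$ slowly enough, gives $a\to\tau$. The claim then applies to $\Phi=\mu+z+(\tau-a)T$. Hence $\sum_i\rho(x_i)\le KN$ for some constant $K\ge1$.

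Convexity gives $\rho(Kb_N)\ge KN$, so every $x_i\le Kb_N$. For $x_i\ge2$, (5) then yields $x_i^2\le CK\rho(x_i)b_N^2/N$. Therefore $\sum_ix_i^2=O(N+b_N^2)$ and $\|w\|^2=O(1/\kappa_N^*)$.

With tied heads,
$$\hat\tau=a-\sum_iS_iw_iz_i+\sum_iS_iw_i\varepsilon_i.\tag{S6}$$
The first sum is at most $\|w\|\|z\|\to0$ in absolute value.

For the second sum we check the conditions of Lemma 4. The entropy is bounded by (5). Within an arm, $w$ minimizes a strictly convex separable function subject to its total and its $\Phi$-mean. If that mean is interior to the range of $\Phi$, the Lagrange conditions make $w_i$ a monotone function of $\Phi_i$. Otherwise $w$ is uniform on the units with an extreme value of $\Phi$, and is again monotone. So Lemma 4 applies, and $\hat\tau\to\tau$.

**(b) Large penalty.** Fix $K>2\Delta$ and put $h=K\sqrt{\kappa_N^*}$. Take the competitor $\Phi_i=\mu_i-S_jh\mathbf 1\{i=j\}$ from Assumption 3, with heads $\Phi+t\tau$. In the arm of $j$, mix the uniform weights with a point mass at $j$, in proportions $1-\eta$ and $\eta$. Keep the other arm uniform.

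Since $h=o(N)$ and $\mu_j=o(h)$, these weights balance $\Phi$ for some $\eta\sim\Delta/h$. Then eventually $1\le x_j\le2\Delta b_N/K$, and convexity gives $\rho(x_j)\le2\Delta N/K$. Also $\rho(1-\eta)\to0$. The competitor thus has $\limsup D\le C/K$, with $C$ independent of $K$, and its squared fitting error is $h^2=o(\kappa)$.

Letting $K\to\infty$ shows that solutions satisfy $J-\|\varepsilon\|^2\le o(\kappa)$. On the other hand, (S1) gives
$$J-\|\varepsilon\|^2\ge\tfrac12\|z\|^2-O(\log N)+\kappa D(\Phi).$$
So $D(\Phi)\to0$ and $\|z\|^2=o(\kappa)$. If $\kappa=O(N)$, Lemma 2 gives $\hat\tau^{\rm reg}=a\to\tau$.

For every $\delta>0$ there is $C_\delta$ with $x\log x-x+1\le\delta+C_\delta\rho(x)$ on $[0,\infty)$. The relative entropy of the weights therefore tends to zero in each arm. For every real $s$, Gibbs' inequality gives
$$s\sum_{T_i=t}w_i(Y_i-E_tY)\le o(1)+\log\frac1{N_t}\sum_{T_i=t}e^{s(Y_i-E_tY)} .$$
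The limit of the right side is $O(s^2)$ as $s\to0$. Taking $s$ small and of either sign shows that $\sum_{T_i=t}w_iY_i\to E_tY$. Hence $\hat\tau\to\tau+\Delta$. ∎

**Proof of Proposition 1:** Let $c$ be the control mean of $\Phi$ minus its treated mean. For small $s>0$, add $sc$ to $\Phi_i$ at every treated unit and subtract $s\gamma_1^\top c$ from $a_1$. By hypothesis, this can be done with a parameter change that vanishes with $s$. The factual predictions do not change.

The weights $(1-s)w_i+s/N_{T_i}$ balance the new representation. By convexity, their entropy is at most $(1-s)H(\Phi)$. Local minimality forces $H(\Phi)=0$. The weights are then uniform, and $\Phi$ has the same mean in both arms. The head terms in (3) cancel, leaving the difference in means. ∎

**Proof of Theorem 3:** We use the duality between entropy and exponential loss (Collins et al., 2002), which takes the following form for (1). Let $V(\Phi)$ be the infimum of $\sum_ie^{-S_ig_i}$ over affine functions $g$ of $\Phi$. Then
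$$V(\Phi)=2\sqrt{N_0N_1}\,e^{-H(\Phi)/2},$$
and $v=V(\Phi)w/2$ is a limit of vectors $(e^{-S_ig_i})_i$ with such $g$. If (1) is infeasible, then $V(\Phi)=0$ and the limit is $v=0$. For $\Phi=(\hat f,\hat g)$, all these functions $g$ lie in $\mathcal G$.

Define $g^*$, $u$ and $\omega$ as in (S5), and put $U=\sum_iu_i$. For $g\in\mathcal G$, let
$$\psi_g=u\min\{2,e^{-S(g-g^*)/2}\}.$$
For every real $x$ we have $\min(2,e^x)+\min(2,e^{-x})\ge2$. By (S5), it follows that $E\psi_g\ge2E\omega=Eu$.

On each arm, the functions $\psi_g$ form a VC-subgraph class with square-integrable envelope $2u$. For such a class, centered sums are uniformly $O_P(\sqrt N)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Passing to the limit in $g$ gives $\sum_i\sqrt{u_iv_i}\ge U-O_P(\sqrt N)$. Therefore
$$0\le\sum_i(\sqrt{v_i}-\sqrt{u_i})^2\le V(\Phi)-U+O_P(\sqrt N),\tag{S7}$$
uniformly over pairs of features from $\mathcal F$. Since $U/N\to2E\omega>0$, with probability tending to one all these programs are feasible and have $H(\Phi)$ bounded by a fixed constant.

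**(a) Correct propensity score model.** If $g^*\in\mathcal F$, step 2 gives
$$V(\Phi)\le V(\hat g)\le e^{1/(2\sqrt N)}V(g^*)\le e^{1/(2\sqrt N)}U.$$
By (S7) and the Cauchy–Schwarz inequality, $\|v-u\|_1=O_P(N^{3/4})$. As $\max_i|Y_i|=o(\log N)$,
$$\tilde\tau=\frac{2\sum_iS_iu_iY_i}{U}+o_P(1).$$
By (S5), $E[SuY]=\tau E\omega$. Hence $\tilde\tau\to\tau$ in probability.

**(b) Correct outcome model.** If $\mu\in\mathcal F$, let $z=\hat f+\hat aT-\mu-\tau T$. Then (S1) with $\kappa=0$ gives $\|z\|=O(\sqrt{\log N})$, and Lemma 2 gives $\hat a\to\tau$. The weights balance $\hat f$, so (S6) holds for $\tilde\tau$ with $a=\hat a$.

A level set $\{i:v_i>s\}$ equals a level set of a sufficiently close approximating vector $e^{-Sg}$, taken at a slightly higher level. Lemma 4 therefore applies on the event that $H(\Phi)$ is bounded by the constant above. The noise sum in (S6) tends to zero, and $\|w\|\|z\|=O(1/\sqrt{\log N})$. Hence $\tilde\tau\to\tau$ in probability. ∎
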